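\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{How far can the choice of splitting improve\\ Strang estimators of stiff potential models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Strang splitting estimator for stochastic differential equations requires a choice of linear part, and for potential models the recommended choice is the linearization around a fixed point. We determine when this choice can be improved in stiff models with a polynomial potential, relaxation time $\e\to0$ and time step $\e\log(1/\e)\ll h\le1$. Near a nondegenerate minimum with nonzero third derivative, and under a growth condition, its transition law has total variation error of exact order $\min(1,h/\sqrt\e)$. For one-dimensional potentials with no other critical point, no splitting achieves a smaller order, however it depends on $\e$, $h$ and the current state. For one-dimensional potentials with a second well, we construct a splitting with error $O(\sqrt\e)$. In the double-well model it is close to a linearization in the opposite well. In every dimension $d\ge2$, adding a rotation to the linear part makes the error vanish whenever $h\to0$ in this range. For known $\e$, we deduce rates for the corresponding localized estimators.
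\end{abstract}

\section{Introduction}

Likelihood inference for nonlinear stochastic differential equations (SDEs) usually rests on an approximation of the transition density. The Strang splitting estimator of \citet{psd} obtains one by composing an Ornstein--Uhlenbeck (OU) step with two half-steps of a nonlinear deterministic flow. It has been used to predict tipping in the climate \citep{dd}, and splitting estimators are now also available for multiplicative noise \citep{pearson,fang}.

Any affine function can serve as the drift of the OU step. \citet{jcd} asked which one is best. They expanded the one-step errors in mean and variance to third order in the time step $h$, and compared eight splittings in the double-well model by simulation. Linearizing around the nearby fixed point was among the best choices, and linearizing around the fixed point of the other well was among the worst. They recommend the former for potential models, conjecture that it also performs well for multivariate gradient systems, and ask whether optimality can be defined through a discrepancy between transition densities.

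Their double-well model has a relaxation time $\e$, and an expansion in $h$ is informative when $h/\e$ is small. We study the stiff case, in which the process relaxes between observations, and ask how large $h$ can be before \emph{every} splitting fails. Stiffness is known to change the behaviour of deterministic splitting methods \citep{sportisse}, whose steady states can be corrected by moving a constant between the two parts \citep{speth}. For stiff SDEs, even implicit methods can produce the wrong local equilibrium \citep{lae}. These works analyse particular schemes. We know of no earlier lower bound for the stiff case that covers all choices of linear part.

We measure the error by the total variation distance between the true and the approximate transition law, started near a nondegenerate minimum of a polynomial potential. Throughout, $\e$ is small and $C_0\e\log(1/\e)\le h\le1$ for a large constant $C_0$. In Section \ref{sec:errors}, we show that the fixed point linearization has error of exact order $\min(1,h/\sqrt\e)$ in every dimension, provided that the third derivative at the minimum is nonzero and a growth condition holds. In Section \ref{sec:optimal}, we prove the following bounds for the best splitting under the same assumptions.
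\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Model & Smallest error & Achieved by\\
\hline
$d=1$, one critical point & exact order $\min(1,h/\sqrt\e)$ & fixed point linearization\\
$d=1$, at least two wells & $O(\sqrt\e)$ & bottleneck splitting\\
$d$ even & $O(\sqrt\e+h)$ & rotated linearization\\
$d\ge3$ odd & $O(\sqrt h+\e/h)$ & rotated linearization\\
\hline
\end{tabular}
\end{center}
The lower bound in the first row allows linear parts of any size. We also show that the term $h$ in the third row cannot in general be improved by splittings centred at the fixed point, and we derive consequences for parameter estimation. Proofs are collected in Section \ref{sec:proofs}.

Thus $h\approx\sqrt\e$ is a barrier for the whole method in scalar single-well models. A second well or a second dimension is enough to pass it.

\section{Strang splitting estimator}

We use the scheme of \citet{psd}, with the factor $1/\e$ taken out of the drift.

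\subsection{Problem setup}
Consider the potential model
\begin{equation}\label{model}
dX_t=\frac1\e F(X_t)\,dt+\Sigma\,dW_t,\qquad F=-\nabla U,\qquad X_0=x\in\R^d.
\end{equation}
The first three assumptions below are always in force.
\begin{enumerate}
\item[\textbf{A1.}] $U$ is a polynomial, $U(z)\to\infty$ as $|z|\to\infty$, and the Hessian of $U$ is bounded below.
\item[\textbf{A2.}] $x^*$ is a local minimum of $U$ with positive definite Hessian $H$.
\item[\textbf{A3.}] The matrix $\Sigma\in\R^{d\times d}$ is invertible.
\item[\textbf{A4.}] $D^3U(x^*)\ne0$, and $(z-x^*)^\top F(z)\le C-c|z-x^*|^4$ for some $c,C>0$ and all $z$.
\end{enumerate}
Assumption \textbf{A4} is used only for lower bounds, and for $d=1$ its second part follows from the first. All four assumptions hold at the stable fixed points of
\begin{equation}\label{dw}
F(z)=z-z^3-y,\qquad |y|\ne y_c=\frac{2}{3\sqrt3}.
\end{equation}
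For $|y|<y_c$ this is the \emph{double-well model}, with stable fixed points $x^-<x^+$. For $|y|>y_c$ only one fixed point remains.

Fix $K>0$. From now on, $c$ and $C$ denote positive constants that depend only on $U,\Sigma,x^*$ and $K$, and may change from line to line. A statement holds \emph{in the stiff range} if there are such constants $\e_0$ and $C_0$ for which it holds whenever
\begin{equation}\label{range}
\e\le\e_0,\qquad C_0\,\e\log(1/\e)\le h\le1,\qquad |x-x^*|\le K\sqrt\e.
\end{equation}
The last condition describes the typical states of the process in the well of $x^*$.

\subsection{The splitting scheme and the pseudo-likelihood}
A \emph{splitting} is an affine map $L(z)=Az+v$, with nonlinear part $N=F-L$. This includes the usual form $A(z-b)$. Let $\mu_t$ and $f_t$ be the flows of $\dot z=L(z)$ and $\dot z=N(z)$. By \textbf{A1}, $f_t$ is defined everywhere for $t\ge0$. Its inverse $f_{-t}$ is defined on the range of $f_t$. Put
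\[
\tau=\frac{h}{2\e},\qquad m=\mu_{2\tau}(f_\tau(x)),\qquad \Omega=\int_0^{2\tau}e^{At}\Sigma\Sigma^\top e^{A^\top t}\,dt.
\]
The Strang one-step prediction is
\[
X_h^{[S]}=f_\tau(m+\sqrt\e\,\xi),\qquad \xi\sim\Nor(0,\Omega).
\]
If $\phi_S$ denotes the density of $\Nor(0,S)$, then $X_h^{[S]}$ has density
\begin{equation}\label{density}
q(z\mid x)=\phi_{\e\Omega}\big(f_{-\tau}(z)-m\big)\det Df_{-\tau}(z)
\end{equation}
on the range of $f_\tau$, and $q=0$ elsewhere. When the model depends on a parameter $\theta$, the Strang estimator maximizes
\[
\ell_n(\theta)=\sum_{i=1}^n\log q_\theta(X_{ih}\mid X_{(i-1)h}).
\]

\section{Errors of one-step predictions}\label{sec:errors}

We define the error of a splitting as
\[
\Err(L)=\sup_{B}\big|\PP(X_h^{[S]}\in B)-\PP(X_h\in B)\big|,
\]
where $B$ ranges over Borel sets. It depends also on $\e$, $h$ and $x$. A lower bound on $\inf_L\Err(L)$ therefore applies to every rule that selects $L$ from $\e$, $h$, the parameter and the current state. Rules that use the next observation need not define a transition law, and we do not consider them.

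Let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma\Sigma^\top$, so that the linearized model has invariant law $\Nor(x^*,\e\Gamma)$. For estimation we need a pointwise notion of error. A splitting that depends on $(\e,h)$ but not on $x$ has \emph{local accuracy} $\delta=\delta(\e,h)\ge\sqrt\e$ if, for $\e$ and $h$ as in \eqref{range},
\begin{equation}\label{local}
\left|\log\frac{\e^{d/2}q(x^*+\sqrt\e u\mid x^*+\sqrt\e u_0)}{\phi_\Gamma(u)}\right|\le C\delta(1+|u|)^4
\quad\text{whenever }\delta(1+|u|+|u_0|)^2\le c.
\end{equation}

\begin{lemma}\label{lem:true}
In the stiff range, the law of $X_h$ is within total variation distance $C\sqrt\e$ of $\Nor(x^*,\e\Gamma)$, and a splitting with local accuracy $\delta$ satisfies $\Err(L)\le C\delta$.
\end{lemma}

Our benchmark is the \emph{fixed point linearization} $L^*(z)=-H(z-x^*)$.

\begin{thm}\label{thm:fp}
For every $d\ge1$, $L^*$ has local accuracy $h/\sqrt\e$. Under \textbf{A4}, in the stiff range,
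\[
c\min(1,h/\sqrt\e)\le\Err(L^*)\le C\min(1,h/\sqrt\e).
\]
\end{thm}

The reason is that the quadratic part of the drift acts during the whole last half-step, with no restoring force. In the true process it acts only for about one relaxation time.

\section{Optimal Strang splitting}\label{sec:optimal}

\subsection{One well: a lower bound for all splittings}

\begin{thm}\label{thm:one}
Let $d=1$, assume \textbf{A4}, and suppose that $x^*$ is the only real zero of $F$. In the stiff range,
\[
\inf_L\Err(L)\ge c\min(1,h/\sqrt\e),
\]
where the infimum is over all affine maps.
\end{thm}

Hence $L^*$ is optimal up to a constant factor, and some splitting has vanishing error if and only if $h^2/\e\to0$. This applies to \eqref{dw} beyond the tipping point, $|y|>y_c$.

\subsection{Two wells: the bottleneck splitting}

Let $d=1$ and suppose that $U$ has another local minimum. After a reflection, we may assume that it lies to the left of $x^*$. Let $z_0$ be the smallest zero of $F$. For $b<z_0$, define
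\begin{equation}\label{bottle}
k(b)=\frac{F(b)^2}{H(x^*-b)^2},\qquad L_b(z)=-k(b)(z-b),\qquad N_b=F-L_b.
\end{equation}
The OU step now produces a Gaussian variable near $b$, far from $x^*$. We choose $b$ so that the last half-step carries it back:
\begin{equation}\label{travel}
N_b>0\ \text{ on }[b,x^*],\qquad \int_b^{x^*}\frac{dz}{N_b(z)}=\frac{h}{2\e}.
\end{equation}
The slope in \eqref{bottle} makes it arrive with the correct variance.

\begin{thm}\label{thm:two}
In this setting, \eqref{travel} has a solution $b<z_0$ for all $h,\e>0$. For any solution, $L_b$ has local accuracy $\sqrt\e$. In particular, $\Err(L_b)\le C\sqrt\e$ in the stiff range.
\end{thm}

For large $h/\e$, the flow spends almost all its time in a bottleneck where $N_b$ nearly vanishes. Slow passage of this kind is a standard feature of saddle-node bifurcations \citep[Section 4.3]{strogatz}, and the regularity of the passage map has a well-known analogue in complex dynamics \citep{douady}. Here it allows an arbitrarily long half-step with bounded distortion. The splitting does not depend on $\Sigma$, so the pseudo-likelihood can still be maximized over $\Sigma$ in closed form.

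\paragraph{The double-well model} Take $x^*=x^+$ in \eqref{dw} and let $h/\e\to\infty$. The proof shows that $b$ stays bounded and that $k(b)$, $N_b(b)$ and $N_b(x^+)$ stay bounded away from zero. By \eqref{travel}, the minimum of $N_b$ on $[b,x^+]$ tends to zero. Every limit of $L_b$ is thus the Taylor linearization of $F$ at a point $c_*<x^+$ with $F(c_*)<0$ and $F'(c_*)<0$. This forces
\[
x^-<c_*<-1/\sqrt3.
\]
For $y=0$, the limits satisfy $k=3c_*^2-1=b^2(1+b)^2/2$ and $b=2c_*^3/k$, which gives $c_*\approx-0.685$. For a process near $+1$, the linearization at $+1$ therefore fails once $h$ reaches the order $\sqrt\e$, whereas a slightly perturbed linearization at $c_*$ remains accurate up to $h=1$.

\subsection{Several dimensions: the rotated linearization}

For $d\ge2$, we keep the centre $x^*$ and use
\begin{equation}\label{rot}
L(z)=-(H+\omega J)(z-x^*),\qquad e^{2\pi J}=I,\qquad \omega\tau\in\{2\pi,4\pi,\dots\}.
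\end{equation}
Each nonlinear half-step then makes a whole number of turns around $x^*$. We choose $J$ so that the quadratic part of the drift averages to zero over a turn.

\begin{thm}\label{thm:rot}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item If $d$ is even, let $J=\Gamma^{1/2}J_0\Gamma^{-1/2}$, where $J_0^\top=-J_0$ and $J_0^2=-I$. Let $\omega$ be the smallest value allowed in \eqref{rot} with $\omega\ge1$. Then $L$ has local accuracy $\delta=\sqrt\e+h$.
\item If $d$ is odd, let $\omega$ be the smallest value allowed in \eqref{rot} with $\omega\ge\sqrt h$. There is a skew-symmetric $J$, depending only on $D^3U(x^*)$, for which $L$ has local accuracy $\delta=\sqrt h+\e/h$.
\end{enumerate}
In both cases $\Err(L)\le C\delta$ in the stiff range.
\end{thm}

Rotational drifts that preserve a Gaussian law were used by \citet{hwang} to accelerate convergence to equilibrium, and \citet{dlp} integrate nonreversible samplers by Strang splitting. In \eqref{rot} the model is unchanged, since the rotation is added to one part and subtracted from the other. The proof uses classical periodic averaging \citep{svm}.

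Theorem \ref{thm:fp} supports the multivariate conjecture of \citet{jcd}, in that $L^*$ has the same order of error in all dimensions. Its optimality does not carry over. At $h=\sqrt\e$, its error is bounded away from zero under \textbf{A4}, while that of \eqref{rot} tends to zero.

The term $h$ in part (i) cannot be improved in general without moving the centre.

\begin{prop}\label{prop:h}
Let $U(z)=|z|^2/2+|z|^4/4$ on $\R^d$, $\Sigma=I$ and $x=x^*=0$. In the stiff range, every splitting of the form $L(z)=Az$ satisfies $\Err(L)\ge ch-C\sqrt\e$.
\end{prop}

\subsection{Estimators}

Let $U$, $\Sigma$ and $x^*$ depend continuously on $\theta$ in a compact set $\Theta$, with $U$ of bounded degree and \textbf{A1}--\textbf{A3} holding for each $\theta$. We treat $\e$ as known. The data come from $\theta_0$, with $(\e,h,X_0)$ as in \eqref{range} and $C_0$ sufficiently large for the family. We let $\e\to0$ and $n\to\infty$, with $n$ bounded by a power of $1/\e$. The path then stays in the well of $x^*(\theta_0)$ with probability tending to one, so for each $\theta$ we use one splitting at all steps.

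In view of Lemma \ref{lem:true}, the natural targets are $x^*(\theta)$ and $\Gamma(\theta)$. With $\bar X$ the mean of $X_h,\dots,X_{nh}$, we localize the search to
\[
\Theta_n=\Big\{\theta\in\Theta:\ |x^*(\theta)-\bar X|\le\max_{1\le i\le n}|X_{ih}-\bar X|\Big\}.
\]
Let $\hat\theta$ be any estimator in $\Theta_n$ with $\ell_n(\hat\theta)\ge\sup_{\Theta_n}\ell_n-1$.

\begin{thm}\label{thm:est}
In this setting the following statements hold.
\begin{enumerate}[(i)]
\item Use $L^*$, the splitting of Theorem \ref{thm:rot}, or, in the double-well model with $\theta=(y,\Sigma)$, the splitting $L_b$. If its local accuracy $\delta$ satisfies $\delta\log n\to0$, then
\[
\frac{|x^*(\hat\theta)-x^*(\theta_0)|}{\sqrt\e}+\|\Gamma(\hat\theta)-\Gamma(\theta_0)\|=O_P\big(n^{-1/2}+\delta^{1/2}\big).
\]
\item Use $L^*$ in the double-well model with $x^*=x^+$, and suppose that $\liminf h/\sqrt\e>0$. Every estimator $\tilde\theta$ with $\ell_n(\tilde\theta)>-\infty$ satisfies
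\[
\frac{x^*(\tilde\theta)-x^*(\theta_0)}{\sqrt\e}\ge(1-o_P(1))\sqrt{2\Gamma(\theta_0)\log n}.
\]
\end{enumerate}
\end{thm}

In the double-well model at fixed $h$, the fixed point linearization thus locates the well less accurately than a single observation does. The bottleneck splitting has error $o_P(\sqrt\e)$, and it attains the rate $\sqrt{\e/n}$ of the sample mean when $n\le\e^{-1/2}$.

\section{Conclusion}

In the stiff range and under \textbf{A1}--\textbf{A4}, the fixed point linearization is optimal up to a constant for scalar potentials with one critical point. It is not of optimal order for scalar potentials with several wells, or for any potential in dimension at least two. The better splittings are poor local approximations of the drift, so closeness of $L$ to $F$ is not a reliable guide at large $h/\e$.

These results are asymptotic and assume exact nonlinear flows. They do not conflict with the double-well simulations of \citet{jcd}, where $h/\e\le0.8$. The constructions require precise tuning, and the Gaussian law in Lemma \ref{lem:true} already has error $O(\sqrt\e)$. Their purpose is to show what the choice of splitting can achieve, and we have not tested them numerically.

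We have not shown that the rates in Theorems \ref{thm:two} and \ref{thm:rot} are optimal among all splittings. In particular, we do not know whether every multivariate potential admits an accurate splitting at fixed $h$. The corresponding limits for slow--fast models, where the local equilibrium moves during a step, also remain to be found.

\section{Proofs}\label{sec:proofs}

We take $x^*=0$ and write $\eta=\sqrt\e$. Let $U_3$ be the cubic Taylor term of $U$ at $0$, and put $R(z)=F(z)+Hz$ and $R_2=-\nabla U_3$. In the stiff range,
\[
C_0\log(1/\eta)\le\tau\le\eta^{-2}/2,\qquad 2\eta\tau=h/\sqrt\e,\qquad 2\eta^2\tau=h.
\]
We take $C_0$ so large that each of the finitely many terms $e^{-c\tau}$ below is at most $\eta^2$. Since $\tau\to\infty$ as $\e\to0$, a term $C\eta$ is negligible compared with $\min(1,\eta\tau)$. For $d=1$ we write $\sigma=|\Sigma|$, so that $\Gamma=\sigma^2/(2H)$.

\begin{proof}[Proof of Lemma \ref{lem:true}]
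The process $Y_t=X_{\e t}/\eta$ solves
\[
dY_t=\big(-HY_t+r(Y_t)\big)dt+\Sigma\,dB_t,\qquad r(u)=R(\eta u)/\eta,
\]
for a Brownian motion $B$. Choose $\rho>0$ with $z^\top F(z)\le-c|z|^2$ for $|z|\le\rho$, and let $\zeta$ be the exit time of $Y$ from $\{|u|<\rho/\eta\}$. On this ball $|r(u)|\le C\eta|u|^2$, and the generator $\mathcal L$ of $Y$ satisfies $\mathcal L|u|^p\le C_p-c_p|u|^p$ for every even $p\ge2$. Dynkin's formula for $e^{c_pt}|Y_t|^p$ and for $|Y_t|^p$ gives
\begin{equation}\label{moments}
\sup_t\E\big[|Y_t|^p1_{t<\zeta}\big]\le C_p,\qquad \PP(\zeta\le t)\le C_p\eta^p(1+t).
\end{equation}

Let $S_t$ be the OU semigroup obtained by dropping $r$. Its covariance is at least $c\min(1,t)I$. Hence $|\nabla S_t\varphi|\le Ce^{-ct}(1+t^{-1/2})$ for smooth compactly supported $\varphi$ with values in $[0,1]$. It\^o's formula for $S_{2\tau-t}\varphi(Y_t)$, stopped at $\zeta$, yields
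\[
|\E\varphi(Y_{2\tau})-S_{2\tau}\varphi(Y_0)|\le\PP(\zeta\le2\tau)+\int_0^{2\tau}\E\big[|r(Y_t)|1_{t<\zeta}\big]\,\|\nabla S_{2\tau-t}\varphi\|_\infty\,dt.
\]
By \eqref{moments} with $p=4$ and $p=2$, this is at most $C\eta$. The OU law at time $2\tau$ is within $Ce^{-c\tau}$ of $\Nor(0,\Gamma)$, which proves the first claim.

For the second claim we may assume that $\delta$ is small. Then \eqref{local} holds for $|u_0|\le K$ and $|u|\le c\delta^{-1/2}$. The rescaled Strang density $\tilde q$ satisfies $(\phi_\Gamma-\tilde q)_+\le\phi_\Gamma|\log(\tilde q/\phi_\Gamma)|$ on this ball. The complement has $\phi_\Gamma$-mass at most $C\delta$ by Chebyshev's inequality. Thus $\int(\phi_\Gamma-\tilde q)_+\le C\delta$, and the first claim completes the proof.
\end{proof}

All three upper bounds use the following criterion.

\begin{lemma}\label{lem:crit}
Let $x=\eta u_0$ and $G(u)=(f_{-\tau}(\eta u)-m)/\eta$. Suppose that there is a number $\Lambda\in[c,C]$ such that, whenever $\delta(1+|u|+|u_0|)^2\le c$, the value $G(u)$ is defined and
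\[
|G(u)-\Lambda u|\le C\delta(1+|u|)^3,\qquad \|DG(u)-\Lambda I\|\le C\delta(1+|u|)^2,\qquad \|\Omega-\Lambda^2\Gamma\|\le C\delta.
\]
Then \eqref{local} holds.
\end{lemma}

\begin{proof}
By \eqref{density}, $\eta^dq(\eta u\mid x)=\phi_\Omega(G(u))\det DG(u)$, while $\phi_\Gamma(u)=\phi_{\Lambda^2\Gamma}(\Lambda u)\Lambda^d$. After decreasing $c$, we have $|G(u)|\le C(1+|u|)$, and the inverses of $\Omega$ and $DG(u)$ are bounded. The two quadratic forms then differ by at most $C\delta(1+|u|)^4$, and the logarithms of the determinants by at most $C\delta(1+|u|)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fp}]
Here $N=R$, with $|R(z)|\le C|z|^2$ and $\|DR(z)\|\le C|z|$ near $0$. If $\tau|z|\le c$, it follows that $|f_t(z)|\le2|z|$ for $|t|\le\tau$, and
\[
|f_{-\tau}(z)-z|\le C\tau|z|^2,\qquad \|Df_{-\tau}(z)-I\|\le C\tau|z|.
\]
Moreover $m=e^{-2\tau H}f_\tau(x)$ and $\Omega=\Gamma+O(\eta^2)$. Lemma \ref{lem:crit} applies with $\Lambda=1$ and $\delta=2\eta\tau$. This gives the local accuracy and the upper bound.

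Now assume \textbf{A4}. Then $z^\top N(z)<0$ for large $|z|$, so $f_\tau(x)$ is bounded and $|m|\le C\eta^2$. Hence $Z=m/\eta+\xi$ is within total variation distance $C\eta$ of $\Nor(0,\Gamma)$, and so of $X_h/\eta$. In the variable $u=z/\eta$ and the time $s=\eta t$, the last half-step is the gradient flow of
\[
V_\eta(u)=\eta^{-3}\big(U(\eta u)-U(0)-\tfrac12\eta^2u^\top Hu\big),
\]
run for time $\eta\tau$. As $\eta\to0$, $V_\eta\to U_3$ in $C^1$ on compact sets.

Choose a closed ball on which $\nabla U_3\ne0$. A trajectory that starts in the concentric ball of half the radius stays in the larger ball for time at least $c$. During this time $\psi=\arctan V_\eta$ decreases at rate at least $c$. Since $\psi$ never increases along any trajectory,
\[
\E\psi(X_h^{[S]}/\eta)\le\E\psi(Z)-c\min(1,\eta\tau)\le\E\psi(X_h/\eta)+C\eta-c\min(1,\eta\tau).
\]
The lower bound follows because $|\psi|\le\pi/2$.
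\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The polynomial $-F(z)/z$ is positive and has degree at least two. Thus, for some $c_0>0$,
\[
zF(z)\le-2c_0z^2\quad\text{for all }z,\qquad \int_{|z|\ge\eta}\frac{dz}{|F(z)|}\le C\log(1/\eta).
\]
Let $L(z)=Az+v$ be arbitrary, and let $\Delta$ be the total variation distance between $X_h^{[S]}$ and $\Nor(0,\e\Gamma)$. By Lemma \ref{lem:true}, it suffices to prove $\Delta\ge c\min(1,\eta\tau)$. We may assume that $\Delta$ is below a small constant.

Write $g=f_{-\tau}$, and let $\Phi$ be the standard normal distribution function. The range of $f_\tau$ is an interval. The distribution function of $X_h^{[S]}$ equals $\Phi((g(w)-m)/(\eta\sqrt\Omega))$ at points $w$ of this interval, and $0$ or $1$ elsewhere. Consequently $[-\eta,\eta]$ lies in the range, and
\begin{equation}\label{three}
\frac{g(j\eta)-m}{\eta\sqrt\Omega}=\frac{j}{\sqrt\Gamma}+O(\Delta),\qquad j=-1,0,1.
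\end{equation}

\emph{Step 1: $A<-c_0$.} Suppose that $A\ge-c_0$ and $v\ge0$. Then $-N(z)=|F(z)|+Az+v\ge|F(z)|/2$ for $z>0$. The backward trajectory from $\eta$ explodes by time $C\log(1/\eta)$, which is less than $\tau$ if $C_0$ is large. This is impossible because $g(\eta)$ is defined. If $v\le0$, the same argument applies at $-\eta$.

We can now write $L(z)=-k(z-b)$ with $k>c_0$. Then
\[
N(z)=F(z)+k(z-b),\qquad \Omega=\frac{\sigma^2(1-e^{-4k\tau})}{2k},\qquad m-b=e^{-2k\tau}(f_\tau(x)-b).
\]
In particular $c/k\le\Omega\le C$. Since $zF(z)\le0$, the forward flow satisfies $\frac{d}{dt}|z|\le k(|z|+|b|)$, and therefore
\begin{equation}\label{mb}
|m-b|\le e^{-k\tau}(|x|+|b|).
\end{equation}

\emph{Step 2: $|b|\le C\eta$.} Suppose that $b<-C_1\eta$ for a large constant $C_1>\max(1,K)$; the case $b>C_1\eta$ is symmetric. As $x>b$ and $N(b)=F(b)>0$, we have $f_\tau(x)>b$. Together with \eqref{three}, this gives $g(\eta)>m>b$.

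On $[b,0]$ we have $N(z)\ge2c_0|z|+c_0(z-b)\ge c_0|b|$. On $[0,\eta]$ we have $N\ge c_0|b|-C\eta\ge c_0|b|/2$. The trajectory from $b$ therefore passes $\eta$ by time $4/c_0<\tau$. Hence $f_\tau(b)>\eta=f_\tau(g(\eta))$, which contradicts $b<g(\eta)$ because $f_\tau$ is increasing.

\emph{Step 3: the backward flow contracts slowly.} By \eqref{three}, \eqref{mb} and Step 2, $|g(w)|\le C\eta$ for $|w|\le\eta$. Scalar trajectories are monotone in time, so $|f_{-t}(w)|\le C\eta$ for all $t\in[0,\tau]$. With $\nu=k-H$, this gives
\[
f_{-t}'(w)=\exp\Big(-\int_0^tN'(f_{-s}(w))\,ds\Big)=\exp\big(-\nu t+O(\eta t)\big).
\]
By \eqref{three} and the mean value theorem, $g'(w)\ge c\sqrt\Omega\ge ck^{-1/2}$ for some $|w|\le\eta$. If $\nu>0$, it follows that
\[
\nu\tau\le C\eta\tau+C+\tfrac12\log(H+\nu)\le C\eta\tau+C+\nu/2.
\]
Thus $\nu\le C(\eta+1/\tau)$ in all cases. We conclude that $f_{-t}'(w)\ge c$ for $|w|\le\eta$ and $0\le t\le\min(\tau,1/\eta)$.

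\emph{Step 4: the curvature accumulates.} Since $N''=F''$ for every splitting,
\[
(\log g')'(w)=-\int_0^\tau F''(f_{-t}(w))\,f_{-t}'(w)\,dt.
\]
As $F''(0)\ne0$, Step 3 shows that this has constant sign on $[-\eta,\eta]$ and modulus at least $c\min(\tau,1/\eta)$. Comparing $g'(w+\eta)$ with $g'(w)$ and integrating over $w\in[-\eta,0]$, we obtain
\[
\left|\log\frac{g(\eta)-g(0)}{g(0)-g(-\eta)}\right|\ge c\min(1,\eta\tau).
\]
By \eqref{three}, the left-hand side is at most $C\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The polynomial $F$ has odd degree at least three and is positive on $(-\infty,z_0)$. The second well provides a point $z_1\in(z_0,0)$ with $F(z_1)<0$. Let $t(b)$ denote the integral in \eqref{travel}.

For large $|b|$ we have $k(b)\ge cb^4$. Hence $N_b\ge F\ge c|b|^3$ on $[b,b/2]$, and $N_b\ge k(b)|b|/2-C\ge c|b|^3$ on $[b/2,0]$. So $N_b>0$ on $[b,0]$ and $t(b)\le Cb^{-2}$. On the other hand, $k(b)\to0$ as $b\uparrow z_0$, so eventually $N_b(z_1)<0$. There is thus a smallest $b_*<z_0$ with $\min_{[b_*,0]}N_{b_*}=0$. The function $1/N_{b_*}$ is not integrable on $[b_*,0]$, and Fatou's lemma gives $t(b)\to\infty$ as $b\uparrow b_*$. By continuity, $t$ takes every positive value on $(-\infty,b_*)$.

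Now let $b$ be any solution of \eqref{travel} with $\tau\ge1$, and write $k=k(b)$. The bound on $t(b)$ gives $|z_0|\le|b|\le C$, so $k\le C$. The inequality $N_b(z_1)>0$ gives $k\ge c$. It follows that
\[
N_b(0)=k|b|\qquad\text{and}\qquad N_b(b)=F(b)=|b|\sqrt{kH}
\]
both lie in $[c,C]$. For $|t|\le c$, the curves $\alpha(t)=f_t(0)$ and $\beta(t)=f_t(b)$ therefore have first derivatives in $[c,C]$ and bounded second derivatives.

By \eqref{travel}, $f_\tau(b)=0$. The flow property gives $f_\tau(\beta(t))=\alpha(t)$, that is, $f_{-\tau}=\beta\circ\alpha^{-1}$ near $0$. Consequently, for $|z|\le c$ and uniformly in $\tau$,
\[
f_{-\tau}(z)=b+\Lambda z+O(z^2),\qquad f_{-\tau}'(z)=\Lambda+O(|z|),\qquad \Lambda=\frac{N_b(b)}{N_b(0)}=\sqrt{\frac Hk}.
\]
Since $zN_b(z)<0$ for $|z|\ge C$, the point $f_\tau(x)$ is bounded, and $|m-b|\le Ce^{-2k\tau}\le C\eta^2$. Finally, $\Omega=\sigma^2/(2k)+O(\eta^2)=\Lambda^2\Gamma+O(\eta^2)$. Lemma \ref{lem:crit} applies with $\delta=\eta$.
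\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rot}]
For a vector field $V$, write $V^s(w)=e^{-sJ}V(e^{sJ}w)$.

\emph{Step 1: choice of $J$.} We need $e^{2\pi J}=I$ and
\begin{equation}\label{avg}
\int_0^{2\pi}R_2^s\,ds=0.
\end{equation}
In case (i), $e^{\pi J}=-I$. As $R_2$ is even, $R_2^{s+\pi}=-R_2^s$, and \eqref{avg} follows.

In case (ii), the Laplacian of $U_3$ is a linear function, whose kernel has dimension at least $d-1\ge2$. The unit sphere of this kernel is connected and $U_3$ is odd, so $U_3(e)=0$ for some unit vector $e$ in the kernel. For $a\in\R$ and $w\perp e$, we can then write
\[
U_3(ae+w)=a^2p_1(w)+ap_2(w)+p_3(w),
\]
with $p_j$ homogeneous of degree $j$. The Laplacian of $U_3$ at $e$ equals that of $p_2$, so $p_2$ has trace zero. Such a form vanishes at some unit vector, and its restriction to the orthogonal complement again has trace zero. By induction, $e^\perp$ has an orthonormal basis in which $p_2$ has zero diagonal.

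Group this basis into pairs. Let $J$ generate rotation with speed $2j-1$ in the $j$th plane, and let $Je=0$. Then $e^{\pi J}w=-w$ on $e^\perp$, so $p_1$ and $p_3$ average to zero over a turn. The product of the two coordinates of one plane averages to zero. So does a product of coordinates from different planes, since their speeds differ. Hence $\int_0^{2\pi}U_3(e^{sJ}z)\,ds=0$ for all $z$. Because $e^{sJ}$ is orthogonal, taking the gradient gives \eqref{avg}.

\emph{Step 2: the nonlinear flow.} In both cases $N(z)=\omega Jz+R(z)$ and $\omega\le2$. By \eqref{avg}, the quadratic field $P_s=\int_0^sR_2^{s'}\,ds'$ is $2\pi$-periodic in $s$, with $P_0=0$. The curve $w(t)=e^{-\omega tJ}f_t(z)$ solves $\dot w=R^{\omega t}(w)$. Differentiating $P_{\omega t}(w(t))$ shows that
\begin{equation}\label{integral}
w(t)=z+\frac1\omega P_{\omega t}(w(t))+\int_0^tE_{\omega s}(w(s))\,ds,\qquad E_s=R^s-R_2^s-\frac1\omega(DP_s)R^s.
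\end{equation}
For $|w|\le1$ we have $|E_s(w)|\le C|w|^3/\omega$ and $\|DE_s(w)\|\le C|w|^2/\omega$.

Put $\kappa=\tau|z|^2/\omega$ and suppose that $\kappa\le c$. Since $\omega\tau\ge1$, we have $|z|/\omega\le\sqrt\kappa$. As long as $|w|\le2|z|$, \eqref{integral} gives $|w(t)-z|\le C\sqrt\kappa\,|z|$. So $|w(t)|\le2|z|$ for all $|t|\le\tau$. Differentiating \eqref{integral} in $z$ gives $\sup_t\|Dw-I\|\le C\sqrt\kappa\sup_t\|Dw\|$, whence $\|Dw\|\le2$. At $t=\pm\tau$ we have $P_{\omega t}=0$ and $e^{\omega tJ}=I$, so only the integral remains:
\begin{equation}\label{nearid}
|f_{\pm\tau}(z)-z|\le C\kappa|z|,\qquad \|Df_{\pm\tau}(z)-I\|\le C\kappa.
\end{equation}
For $z=\eta u$, we have $\kappa=h|u|^2/(2\omega)\le\delta|u|^2$ in both cases.

\emph{Step 3: the OU step.} With $A=-H-\omega J$ and $D=J\Gamma+\Gamma J^\top$,
\[
A\Gamma+\Gamma A^\top=-\Sigma\Sigma^\top-\omega D.
\]
In case (i), $D=0$, and this Lyapunov equation gives $\|e^{At}\|\le Ce^{-ct}$. In case (ii), the same bound follows from $A+A^\top=-2H$. Integrating the derivative of $e^{At}\Gamma e^{A^\top t}$ yields
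\[
\Omega=\Gamma-e^{2\tau A}\Gamma e^{2\tau A^\top}-\omega\int_0^{2\tau}e^{At}De^{A^\top t}\,dt.
\]
Since $\omega\le\sqrt h+4\pi\e/h$ in case (ii), we get $\|\Omega-\Gamma\|\le C\delta$ in both cases. By \eqref{nearid}, also $|m|=|e^{2\tau A}f_\tau(x)|\le C\eta^2$. Lemma \ref{lem:crit} applies with $\Lambda=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:h}]
With $M=-I-A$, we have $N(z)=Mz-|z|^2z$ and $m=0$. Solving the backward equation gives
\[
f_{-\tau}(z)=\frac{e^{-\tau M}z}{\sqrt{1-z^\top Qz}},\qquad Q=2\int_0^\tau e^{-tM^\top}e^{-tM}\,dt,
\]
on the range $\{z^\top Qz<1\}$. The Jacobian is $e^{-\tau\Tr M}(1-z^\top Qz)^{-1-d/2}$. Let $\Delta$ be the total variation distance between $X_h^{[S]}$ and $\Nor(0,\e I/2)$. By Lemma \ref{lem:true}, it suffices to show $\Delta\ge ch$, and we may assume that $\Delta$ is small.

Write $z=re$ with $|e|=1$, and put $w=e^\top Qe$. Conditionally on $e$, the variable $\beta(e)r/\sqrt{1-wr^2}$ has the $\chi_d$ distribution under the Strang law, for some $\beta(e)>0$. Under the Gaussian law, this holds for $\sqrt2\,r/\eta$. Let $\Delta(e)$ be the total variation distance between the two conditional laws. If it is small, comparing distribution functions at $r=\eta$ and $r=2\eta$ gives $4w\eta^2<1$ and
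\[
1+3w\eta^2\le\frac{1-w\eta^2}{1-4w\eta^2}\le1+C\Delta(e).
\]
Thus $\min(1,w\eta^2)\le C\Delta(e)$ for every $e$. The uniform average of $\Delta(e)$ is at most $2\Delta$, and $w\ge\|Q\|(e^\top e_1)^2$ for a leading unit eigenvector $e_1$ of $Q$. Therefore
\begin{equation}\label{Qbound}
\min(1,\eta^2\|Q\|)\le C\Delta.
\end{equation}

In particular, $z^\top Qz\le1/2$ on the ball $|z|\le\eta$. This ball has Strang probability at least $c$, so \eqref{density} gives $e^{-\tau\Tr M}(\det\Omega)^{-1/2}\ge c$. Let $\nu=\Tr M/d$. If $\nu>0$, Minkowski's determinant inequality yields
\[
(\det\Omega)^{1/d}\ge\int_0^{2\tau}e^{-2(1+\nu)t}\,dt\ge\frac{c}{1+\nu},
\]
and so $e^{2\nu\tau}\le C(1+\nu)$. Hence $\nu\tau\le C$ in all cases. By the inequality of arithmetic and geometric means,
\[
\|Q\|\ge\frac{\Tr Q}{d}\ge2\int_0^\tau e^{-2\nu t}\,dt\ge c\tau.
\]
Inserting this in \eqref{Qbound} gives $\Delta\ge ch$.
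\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Take $x^*(\theta_0)=0$, and write $\Gamma_0=\Gamma(\theta_0)$ and $u_i=X_{ih}/\eta$. In the notation of the proof of Lemma \ref{lem:true},
\[
u_i=\xi_i+e^{-2\tau H}u_{i-1}+\int_{2(i-1)\tau}^{2i\tau}e^{-(2i\tau-t)H}r(Y_t)\,dt,
\]
where the $\xi_i$ are independent centred Gaussian vectors with common covariance $\Gamma_0+O(\eta^2)$. By \eqref{moments} and Minkowski's inequality, $(u_i-\xi_i)1_{\zeta>2n\tau}$ has $L^p$ norm at most $C_p\eta$ for every $p$. Since $n$ is polynomially bounded, a large $p$ gives $\PP(\zeta\le2n\tau)\to0$ and $\max_i|u_i-\xi_i|=o_P(1)$. Consequently, with $r_n=n^{-1/2}+\eta$,
\begin{equation}\label{sample}
\begin{gathered}
\max_i|u_i|^2=O_P(\log n),\qquad \frac1n\sum_i|u_i|^4=O_P(1),\\
\bar u=\frac1n\sum_iu_i=O_P(r_n),\qquad S=\frac1n\sum_iu_iu_i^\top=\Gamma_0+O_P(r_n).
\end{gathered}
\end{equation}
These estimates also show that $\theta_0\in\Theta_n$ with probability tending to one.

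(i) The constants in \eqref{local} are uniform on $\Theta$. Indeed, their derivation used only bounds on the coefficients of $U$ and on the eigenvalues of $H$ and $\Sigma\Sigma^\top$. For $L_b$ it also used the point $z_1$, and in \eqref{dw} one can take $z_1=-1/\sqrt3$ for all $y$.

For $\theta\in\Theta_n$, put $a=x^*(\theta)/\eta$, $\Gamma=\Gamma(\theta)$ and $D_\theta=|a|+\|\Gamma-\Gamma_0\|$. Then $|a|\le3\max_i|u_i|$, so $\delta|a|^2=o_P(1)$. With probability tending to one, \eqref{local} applies to all terms of $\ell_n(\theta)$ for all $\theta\in\Theta_n$. Its average error is at most
\[
\frac{C\delta}{n}\sum_i(1+|u_i-a|)^4\le O_P(\delta)+o_P(1)|a|^2.
\]
For the Gaussian terms,
\[
\frac1n\sum_i\log\frac{\phi_{\Gamma_0}(u_i)}{\phi_\Gamma(u_i-a)}
=\mathrm{KL}\big(\Nor(0,\Gamma_0)\,\|\,\Nor(a,\Gamma)\big)+\frac12\Tr\big((\Gamma^{-1}-\Gamma_0^{-1})(S-\Gamma_0)\big)-a^\top\Gamma^{-1}\bar u.
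\]
The Kullback--Leibler divergence is at least $cD_\theta^2$, because the eigenvalues of $\Gamma$ lie in $[c,C]$. By \eqref{sample}, the other two terms are $O_P(r_n)D_\theta$. The inequality $\ell_n(\hat\theta)\ge\ell_n(\theta_0)-1$ now gives
\[
(c-o_P(1))D_{\hat\theta}^2\le O_P(r_n)D_{\hat\theta}+O_P(\delta)+1/n.
\]
As $\eta\le\delta\to0$, this proves (i).

(ii) We return to the coordinates of \eqref{dw}. With $z^*=x^*(\theta)>1/\sqrt3$, the nonlinear part is
\[
N(z)=-(z-z^*)^2(z+2z^*)\le-(z-z^*)^2\qquad\text{for }z\ge z^*.
\]
The range of $f_\tau$ therefore lies below $z^*+1/\tau$. So $\ell_n(\theta)>-\infty$ forces
\[
\frac{x^*(\theta)-x^*(\theta_0)}{\eta}\ge\max_{1\le i\le n}u_i-\frac{2\sqrt\e}{h}.
\]
The last term is bounded, and $\max_iu_i=\max_i\xi_i+o_P(1)=(1+o_P(1))\sqrt{2\Gamma_0\log n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ditlevsen and Ditlevsen(2023)]{dd}
P.~Ditlevsen and S.~Ditlevsen. Warning of a forthcoming collapse of the Atlantic meridional overturning circulation. \emph{Nature Communications}, 14:4254, 2023.

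\bibitem[Douady(1994)]{douady}
A.~Douady. Does a Julia set depend continuously on the polynomial? \emph{Proceedings of Symposia in Applied Mathematics}, 49:91--138, 1994.

\bibitem[Duncan et~al.(2016)]{dlp}
A.~B. Duncan, T.~Leli\`evre and G.~A. Pavliotis. Variance reduction using nonreversible Langevin samplers. \emph{Journal of Statistical Physics}, 163:457--491, 2016.

\bibitem[Fang et~al.(2026)]{fang}
B.~Fang, D.~Span\`o and M.~Tamborrino. Splitting schemes and estimators for stochastic differential equations with H\"older multiplicative noise. arXiv:2605.16900, 2026.

\bibitem[Hwang et~al.(1993)]{hwang}
C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating Gaussian diffusions. \emph{The Annals of Applied Probability}, 3:897--913, 1993.

\bibitem[Jensen et~al.(2026)]{jcd}
M.~F. Jensen, J.~R. Cornelius and S.~Ditlevsen. Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006, 2026.

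\bibitem[Li et~al.(2008)]{lae}
T.~Li, A.~Abdulle and W.~E. Effectiveness of implicit methods for stiff stochastic differential equations. \emph{Communications in Computational Physics}, 3:295--307, 2008.

\bibitem[Pilipovic et~al.(2024)]{psd}
P.~Pilipovic, A.~Samson and S.~Ditlevsen. Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. \emph{The Annals of Statistics}, 52:842--867, 2024.

\bibitem[Pilipovic et~al.(2026)]{pearson}
P.~Pilipovic, A.~Samson and S.~Ditlevsen. Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645, 2026.

\bibitem[Sanders et~al.(2007)]{svm}
J.~A. Sanders, F.~Verhulst and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, second edition, 2007.

\bibitem[Speth et~al.(2013)]{speth}
R.~L. Speth, W.~H. Green, S.~MacNamara and G.~Strang. Balanced splitting and rebalanced splitting. \emph{SIAM Journal on Numerical Analysis}, 51:3084--3105, 2013.

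\bibitem[Sportisse(2000)]{sportisse}
B.~Sportisse. An analysis of operator splitting techniques in the stiff case. \emph{Journal of Computational Physics}, 161:140--168, 2000.

\bibitem[Strogatz(2018)]{strogatz}
S.~H. Strogatz. \emph{Nonlinear Dynamics and Chaos}. CRC Press, second edition, 2018.

\end{thebibliography}
\end{document}
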